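# A kink-counting approach to inference on piecewise smooth densities

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $k$-th derivative of a density jumps at a few unknown points, kernel methods yield the convergence rate $n^{-k/(2k+1)}$. It has been argued that locating these kinks and subtracting them cannot improve this rate. We determine exactly when this is so. Consider iid data from a univariate density with $k-1\ge0$ continuous derivatives, at most $J$ kinks, and $s>k$ derivatives obeying a known bound between the kinks. We show that the minimax rate at a point is $n^{-\beta/(2\beta+1)}$, where
$$\beta=\min\left\{s,\;k+\left\lfloor \frac{k}{2J-1}\right\rfloor\right\}.$$
The kernel bias itself, and not merely a bound on it, can be estimated uniformly over this class with relatively negligible error if and only if $2J\le k+1$. We also find the sup-norm minimax rate, logarithms included, and construct a confidence band with finite-sample coverage over the class. At a density whose kinks are all jumps of the $k$-th derivative, the width of the band is governed by the number of kinks that are allowed but absent. No valid band has a better rate there, provided the derivative bounds are slack and the density is positive at one of its kinks.

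## 1 Introduction

The treatment of bias is a long-standing difficulty in nonparametric inference (see, for instance, Low (1997), Giné and Nickl (2010) and Armstrong (2021)). Schennach (2015, 2020) addresses it for functions whose $k$-th derivative jumps at finitely many points. These kinks leave a recurrent signature in the Fourier transform, from which she estimates an upper bound on the bias of a kernel estimator. The resulting intervals shrink like $n^{-k/(2k+1)}$, the rate of Stone (1980) for $k$ bounded derivatives.

Since the kinks generate the bias, one might try to remove them instead. Schennach (2015, Section 3) rejects this idea on the grounds that a kink can never be located exactly, so that it is never exactly cancelled. Her class is rich enough to contain the small smooth bumps behind Stone's bound, so its minimax rate indeed cannot be improved. The argument about location, however, makes no use of that fact. It would apply equally to densities that are very smooth between kinks, such as both of her simulation designs. We therefore ask how much ignorance of the locations really costs.

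The answer depends on the number of kinks. Take $k=1$. Two densities cannot be told apart if they differ by a bump of width $\delta$ and height about $(n\delta)^{-1/2}$. If each may have two kinks, they can differ by the tent
$$(\delta-|x|)_+=(x+\delta)_+-2x_++(x-\delta)_+ .$$
Its height is $\delta$, which leads to the rate $n^{-1/3}$. If each has only one kink, the tent is unavailable. They can still differ by the arc $x(\delta-x)$ on $[0,\delta]$, an example known in interpolation theory (Aràndiga, Cohen, Donat, and Dyn (2005)). Its height is of order $\delta^2$, which leads to $n^{-2/5}$. An unknown location thus limits the rate however smooth the pieces are, but it need not impose Stone's rate.

We turn this observation into exact rates for all $k$ and $J$, assuming a known bound on $s>k$ derivatives between kinks. With a single kink, the effective smoothness is $\min\{s,2k\}$. It descends in steps as $J$ grows, and equals $k$ exactly when $2J>k+1$. For confidence statements at a given density, two further exponents appear, one away from its kinks and one near them. The latter requires the most work: a competing density must nearly reproduce each true kink, but gains one degree of freedom by displacing it.

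Section 2 gives the deterministic inequalities behind these results and then applies them to estimation and inference. Section 3 reviews related work, Section 4 describes the scope of the method, and Section 5 works out two examples. Proofs are collected in the appendix.

## 2 Main results

### 2.1 Notation and definitions

Fix integers $k\ge1$, $s>k$ and $J\ge1$, a constant $L>0$, and a point of interest $x_0$.

**Definition 1** *Let $\mathcal K_J$ be the set of densities $f\in C^{k-1}(\mathbb R)$ with the following property. After at most $J$ points are removed from $\mathbb R$, on each remaining interval $f$ has $s-1$ derivatives, $|f^{(l)}|\le L$ for $0\le l\le s-1$, and $f^{(s-1)}$ is Lipschitz with constant $L$. The* kinks *of $f$, whose set is denoted $T_f$, are the points where one of $f^{(k)},\dots,f^{(s-1)}$ jumps. A kink is* sharp *if $f^{(k)}$ jumps there.*

A compactly supported member with a sharp kink belongs to Schennach's class $\mathcal F^r_{A,1}$ for some $A$, with $r=k+1$. The kinks need not be separated, and the jumps may be arbitrarily small.

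**Assumption 1** *$X_1,\dots,X_n$, with $n\ge3$, are iid with density $f\in\mathcal K_J$. The constants $k,s,J,L$ are known.*

The bandwidths and rates associated with smoothness $m$ are
$$h_m=n^{-1/(2m+1)},\quad \rho_m=(h_m)^m,\qquad \bar h_m=\left(\frac{\ln n}{n}\right)^{1/(2m+1)},\quad \bar\rho_m=(\bar h_m)^m .$$

**Definition 2** *For integers $N,q\ge0$, let $\beta(N)$ and $\gamma(q)$ be the largest integers $m\in[k,s]$ satisfying, respectively,*
$$N(m-k)\le m\qquad\text{and}\qquad (q+1)(m-k)+1\le m .$$
*Thus $\beta(0)=\beta(1)=\gamma(0)=s$, and otherwise*
$$\beta(N)=\min\left\{s,\;k+\left\lfloor\frac{k}{N-1}\right\rfloor\right\},\qquad \gamma(q)=\min\left\{s,\;k+\left\lfloor\frac{k-1}{q}\right\rfloor\right\}.$$

We write $P_n$ for the empirical distribution and identify a function with the measure of which it is the density. The local size of a signed measure $\nu$ is
$$\|\nu\|_{x,h}=h^{-1}\sup\{|\nu(I)|: I\subset[x-h,x+h]\text{ an interval}\}.$$
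Unless stated otherwise, $C$ and $c$ are positive constants depending only on $k,s,J,L$. Probabilities and expectations are outer ones where necessary.

### 2.2 Deterministic bounds

The data reveal local averages of $f$. Our first lemma says how well such averages determine a value of $f$.

**Lemma 1** *Let $f,g\in\mathcal K_J$ and $0<h\le1$. If $(x-h,x+h)$ contains at most $N$ points of $T_f\cup T_g$, then*
$$|g(x)-f(x)|\le C\left(\|g-f\|_{x,h}+h^{\beta(N)}\right).$$

The constant does not depend on where the kinks are, and they may be arbitrarily close to each other or to $x$. The lemma shows why imperfect cancellation need not be harmful. Misplacing a kink creates a large error in the $k$-th derivative over a short interval. The resulting error in the density, however, persists outside that interval, where averages detect it. Confining the error takes additional kinks, and Definition 2 counts how many.

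More can be said near a kink of fixed size.

**Lemma 2** *Let $f,g\in\mathcal K_J$, and let $f^{(k)}$ jump by $a\ne0$ at $t$. There are $h_0,C_a>0$, depending only on $a,k,s,J,L$, such that the following holds whenever $h\le h_0$ and $T_f\cap(x-h,x+h)=\{t\}$.*

*(i) If $x=t$ and $g$ has no kink in $(x-h,x+h)$, then $h^k\le C_a\|g-f\|_{t,h}$.*

*(ii) If $g$ has at most $q+1$ kinks in $(x-h,x+h)$, then*
$$|g(x)-f(x)|\le C_a\left(\|g-f\|_{x,h}+h^{\gamma(q)}\right).$$

Part (i) forces a competitor $g$ to spend one kink near $t$. Part (ii) limits what it can do with $q$ others. Lemma 1 alone would give only the exponent $\beta(q+2)$, which can be smaller than $\gamma(q)$.

### 2.3 Estimation

We measure the fit of a candidate $g$ by
$$\Phi^*(g)=\sup_{x\in\mathbb R}\ \sup_{(\ln n)/n\le h\le1}\left(\frac{nh}{\ln n}\right)^{1/2}\|P_n-g\|_{x,h},\qquad \Phi_y(g)=\max_{k\le m\le s}\ \sup_{h\ge h_m}\frac{\|P_n-g\|_{y,h}}{\rho_m},$$
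$$\Phi(g)=\max\Big\{\Phi^*(g),\ \max_{y\in T_g\cup\{x_0\}}\Phi_y(g)\Big\}.$$
The statistic $\Phi^*$ examines all locations and must tolerate a logarithmic factor. The stricter statistic $\Phi_y$ is applied only at $x_0$ and at the candidate's own kinks. This is what makes the logarithms in our rates exact.

**Lemma 3** *Under Assumption 1, there is $C_0=C_0(k,s,J,L)\ge1$ such that*
$$P[\Phi(f)>C_0(1+u)]\le C_0e^{-u}\quad\text{for all }u\ge0 .$$
*Also, $P[\Phi^*(f)\le C_1]\to1$ for a constant $C_1$ depending only on $L$.*

Let $\tilde f\in\mathcal K_J$ satisfy $\Phi(\tilde f)\le\inf_{g\in\mathcal K_J}\Phi(g)+1$.

**Theorem 1** *Under Assumption 1, as $n\to\infty$,*
$$\inf_{\hat f}\sup_{f\in\mathcal K_J}E\,|\hat f(x_0)-f(x_0)|\asymp\rho_{\beta(2J)},\qquad \inf_{\hat f}\sup_{f\in\mathcal K_J}E\,\|\hat f-f\|_\infty\asymp\rho_{\beta(2J)}+\bar\rho_{\beta(J)},$$
*where the infima are over all estimators. The estimator $\tilde f$ attains both rates.*

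The number $2J$ appears because two competing densities can pool their kinks to build a bump. Such a bump has to sit where both have kinks, so it causes no logarithmic factor. A bump built from the $J$ kinks of a single density can sit anywhere, and does cause one. The sup-norm rate therefore contains a logarithm if and only if $\beta(J)=\beta(2J)$. Otherwise it coincides with the pointwise rate.

We can now say when the bias can be removed. Let $K$ be a bounded integrable kernel and $K_h=h^{-1}K(\cdot/h)$. Write $b_f=K_h*f-f$ for the bias at the bandwidth $h=h_k$, at which the standard deviation of the kernel estimator is of order $\rho_k$.

**Corollary 1** *Under Assumption 1, an estimator $\hat b$ with $\sup_{f\in\mathcal K_J}E|\hat b-b_f(x_0)|=o(\rho_k)$ exists if and only if $2J\le k+1$.*

Schennach's asymptotics hold $f$ fixed. In that framework, sharp kinks cost nothing, even if their number is unknown.

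**Corollary 2** *Let Assumption 1 hold, except that $J$ is unknown, and let $f$ be a fixed density whose kinks are all sharp. Let $\check f$ have the fewest kinks among all $g\in\bigcup_J\mathcal K_J$ with $\Phi^*(g)\le C_1$ (and be arbitrary if there is no such $g$). Then $\|\check f-f\|_\infty$ and $\|b_{\check f}-b_f\|_\infty$ are both $O_p(\bar\rho_s)$.*

### 2.4 Inference

We call an interval or band *honest* if its coverage probability is at least $1-\alpha$ for every $f\in\mathcal K_J$. Put $\lambda_\alpha=C_0(1+\ln(C_0/\alpha))$ and
$$\hat{\mathcal G}=\{g\in\mathcal K_J:\Phi(g)\le\lambda_\alpha\},\qquad \hat{\mathcal C}(x)=\Big[\inf_{g\in\hat{\mathcal G}}g(x),\ \sup_{g\in\hat{\mathcal G}}g(x)\Big],$$
with $\hat{\mathcal C}(x)=\{0\}$ if $\hat{\mathcal G}$ is empty. The length of this interval is denoted $|\hat{\mathcal C}(x)|$.

**Theorem 2** *Let Assumption 1 hold and fix $\alpha\in(0,1/2)$.*

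*(i) For every $n\ge3$, $P[f(x)\in\hat{\mathcal C}(x)\text{ for all }x]\ge1-\alpha$. The length at $x_0$ and the maximal length never exceed constant multiples of the two respective rates in Theorem 1.*

*(ii) Let $f$ be a fixed density with $j\ge1$ kinks, all sharp, and put $q=J-j$. Then*
$$\sup_x|\hat{\mathcal C}(x)|=O_p\left(\rho_{\gamma(q)}+\bar\rho_{\beta(q)}\right),\qquad\text{and}\qquad|\hat{\mathcal C}(x_0)|=O_p\left(\rho_{\beta(q)}\right)\ \text{ if }x_0\notin T_f .$$

*(iii) Let $f$ be as in (ii) and satisfy Definition 1 with some $L'<L$. There is $c>0$, depending also on $f$, $x_0$ and $\alpha$, such that each of the following lower bounds holds under $f$ with probability at least $1/2-\alpha$, for all large $n$. If $f$ is positive at one of its kinks, any honest band has maximal length at least $c(\rho_{\gamma(q)}+\bar\rho_{\beta(q)})$. If $x_0\notin T_f$ and $f(x_0)>0$, any honest interval for $f(x_0)$ has length at least $c\rho_{\beta(q)}$.*

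The rates in (ii) depend on $J$ and $j$ only through the number $q$ of spare kinks. It is the kinks that are allowed for but absent that slow down inference. The band attains these rates without knowledge of $q$.

## 3 Discussion

The location of a jump in a derivative has been studied extensively (for instance, Müller (1992) and Goldenshluger, Tsybakov, and Zeevi (2006)). It is also known that wavelet estimators can absorb finitely many singularities under integrated squared error (Hall and Patil (1995)). That loss is insensitive to the narrow bumps that determine our rates.

Adaptive bands based on self-similarity (Giné and Nickl (2010), Armstrong (2021)) and their local version (Patschkowski and Rohde (2019)) have widths governed by a Hölder exponent. At a sharp kink this exponent is $k$, so they offer no better rate than $\rho_k$ there, and neither does Schennach's method. Theorem 2 gives a polynomially faster rate whenever $q<k$. The assumptions differ, however. Those methods adapt to an unknown smoothness level, while ours takes $k$, $s$, $L$ and $J$ as given.

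The closest results we know of concern noiseless approximation with $k=1$. Aràndiga, Cohen, Donat, and Dyn (2005) show that a function with one corner can be recovered from a grid to second order in general, and to higher order once the mesh is small relative to the jump. Plaskota and Wasilkowski (2009) also contrast worst-case and fixed-function accuracy, for one and for several corners. These findings are the deterministic counterparts of our exponents in the simplest cases. Our contribution consists of the exponents for general $k$, $J$ and $q$, together with matching statistical upper and lower bounds.

Several ingredients are borrowed. The number of knots that a compactly supported spline needs is classical (Curry and Schoenberg (1966)). Shen, Han, and Han (2022) find that a count of this kind decides between $\ln\ln n$ and $\ln n$ factors in the squared-error risk of spline regression. Here it changes the power of $n$. Bands obtained by inverting multiscale tests appear in Dümbgen (2003), and the choice of the accepted fit with the fewest breaks in Frick, Munk, and Sieling (2014). Our lower bounds for honest procedures follow the testing argument of Low (1997). The role of spare kinks resembles that of spare components in finite mixtures (Heinrich and Kahn (2018)).

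## 4 Extensions

Lemma 1 is local. The pointwise rate in Theorem 1 therefore persists if $J$ only bounds the number of kinks in each interval of some fixed length: one minimizes $\Phi_{x_0}$ alone, and the proof is unchanged. In particular, any number of uniformly separated kinks gives the pointwise exponent $\min\{s,2k\}$.

Lemmas 1 and 2 do not use the fact that $f$ and $g$ are densities, so they also apply to functions such as $E[Y|X=x]f_X(x)$. A treatment of conditional means would require a suitable version of Lemma 3, which we do not pursue.

Our results concern rates, and we have not optimized the constants. For given kink locations, the constraints defining $\hat{\mathcal G}$ are linear in $g$. The search over locations is not convex, and we make no claim of computational efficiency.

## 5 Examples

Schennach (2015) simulates sums of two and of three independent uniform variables. The first density has $k=1$ and three sharp kinks, and the second has $k=2$ and four. The corresponding kernel rates are $n^{-1/3}$ and $n^{-2/5}$. For any $s\ge5$ and $L>2$, Theorem 2 yields the optimal honest rates below. The intervals are for a point that is not a kink and where the density is positive.

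| Spare kinks $q$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| Two uniforms, interval | $\rho_s$ | $\rho_s$ | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Two uniforms, band | $\bar\rho_s$ | $n^{-1/3}$ | $n^{-1/3}$ | $(\ln n/n)^{1/3}$ | $(\ln n/n)^{1/3}$ |
| Three uniforms, interval | $\rho_s$ | $\rho_s$ | $n^{-4/9}$ | $n^{-3/7}$ | $n^{-2/5}$ |
| Three uniforms, band | $\bar\rho_s$ | $n^{-3/7}$ | $n^{-2/5}$ | $n^{-2/5}$ | $(\ln n/n)^{2/5}$ |

For the triangular density, a researcher who allows three kinks obtains the rate of an $s$ times differentiable density, even at the peak. Allowing a fourth reduces the rate of the band to $n^{-1/3}$, because the peak might then have been cut off.

## 6 Conclusion

For univariate densities with known derivative bounds between kinks, the cost of not knowing where the kinks are is determined by counting them. Stone's rate for $k$ derivatives is minimax exactly when more than $(k+1)/2$ kinks are allowed. With fewer, the kernel bias can be estimated and removed. At a density with sharp kinks, the rate of our honest band depends on how many more are allowed than are present.

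## References

Aràndiga, F., A. Cohen, R. Donat, and N. Dyn (2005): "Interpolation and approximation of piecewise smooth functions," *SIAM Journal on Numerical Analysis*, 43, 41–57.

Armstrong, T. B. (2021): "Adaptation bounds for confidence bands under self-similarity," *Bernoulli*, 27, 1348–1370.

Curry, H. B., and I. J. Schoenberg (1966): "On Pólya frequency functions IV," *Journal d'Analyse Mathématique*, 17, 71–107.

Dümbgen, L. (2003): "Optimal confidence bands for shape-restricted curves," *Bernoulli*, 9, 423–449.

Frick, K., A. Munk, and H. Sieling (2014): "Multiscale change point inference," *Journal of the Royal Statistical Society B*, 76, 495–580.

Giné, E., and R. Nickl (2010): "Confidence bands in density estimation," *Annals of Statistics*, 38, 1122–1170.

Goldenshluger, A., A. Tsybakov, and A. Zeevi (2006): "Optimal change-point estimation from indirect observations," *Annals of Statistics*, 34, 350–372.

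Hall, P., and P. Patil (1995): "Formulae for mean integrated squared error of nonlinear wavelet-based density estimators," *Annals of Statistics*, 23, 905–928.

Heinrich, P., and J. Kahn (2018): "Strong identifiability and optimal minimax rates for finite mixture estimation," *Annals of Statistics*, 46, 2844–2870.

Low, M. G. (1997): "On nonparametric confidence intervals," *Annals of Statistics*, 25, 2547–2554.

Massart, P. (1990): "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 18, 1269–1283.

Müller, H.-G. (1992): "Change-points in nonparametric regression analysis," *Annals of Statistics*, 20, 737–761.

Patschkowski, T., and A. Rohde (2019): "Locally adaptive confidence bands," *Annals of Statistics*, 47, 349–381.

Plaskota, L., and G. W. Wasilkowski (2009): "Uniform approximation of piecewise $r$-smooth and globally continuous functions," *SIAM Journal on Numerical Analysis*, 47, 762–785.

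Schennach, S. M. (2015): "A bias bound approach to nonparametric inference," cemmap Working Paper CWP71/15.

Schennach, S. M. (2020): "A bias bound approach to non-parametric inference," *Review of Economic Studies*, 87, 2439–2472.

Shen, Y., Q. Han, and F. Han (2022): "On a phase transition in general order spline regression," *IEEE Transactions on Information Theory*, 68, 4043–4069.

Stone, C. J. (1980): "Optimal rates of convergence for nonparametric estimators," *Annals of Statistics*, 8, 1348–1360.

## A Proofs

**A common construction.** Let $D=g-f$, $0<h\le1$, $k\le m\le s$ and $\mu=m-k$. For a polynomial $Q$, let $\|Q\|$ be its largest coefficient in absolute value.

Let $R$ be the $m$-fold integral from $0$ of $u\mapsto h^mD^{(m)}(x+hu)$, the derivative being taken almost everywhere. Then $R\in C^{m-1}$, $R(0)=0$, and $|R|\le Ch^m$ on $[-1,1]$. The function $S(u)=D(x+hu)-R(u)$ is a $C^{k-1}$ piecewise polynomial of degree less than $m$. We call the rescaled points of $T_f\cup T_g$ its knots. Set
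$$w=\sup_{I\subset[-1,1]}\Big|\int_IS\Big|\le\|D\|_{x,h}+Ch^m. \tag{1}$$

Each of $(-1,0)$ and $(0,1)$ contains a knot-free open interval of length $1/(2J+1)$. On these two intervals $S$ equals polynomials $\pi_-$ and $\pi_+$, and $\|\pi_\pm\|\le Cw$ by equivalence of norms. We retain only the knots $\tau$ lying between the two intervals. From the left interval through the right one,
$$S(u)=\pi_-(u)+\sum_\tau\sum_{l=k}^{m-1}c_{\tau l}\frac{(u-\tau)_+^l}{l!},$$
where $c_{\tau l}$ is $h^l$ times the jump of $D^{(l)}$ at $x+h\tau$. In particular, $|c_{\tau l}|\le Ch^l$. Define
$$\Lambda(\varphi)=\sum_\tau\sum_{l=k}^{m-1}(-1)^{m-1-l}c_{\tau l}\,\varphi^{(m-1-l)}(\tau).$$
This functional involves only derivatives of order less than $\mu$, and it is zero if $\mu=0$.

Applied to $y\mapsto(u-y)^{m-1}/(m-1)!$, it gives $\pi_+(u)-\pi_-(u)$. For $m$ fixed distinct values of $u$, these functions form a basis of the polynomials of degree less than $m$. Hence
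$$|\Lambda(Q)|\le Cw\|Q\|\qquad\text{whenever }\deg Q<m. \tag{2}$$
With $\psi(y)=(-y)_+^{m-1}/(m-1)!$, we also have
$$D(x)=S(0)=\pi_-(0)+\Lambda(\psi). \tag{3}$$
If $\mu\ge1$, then $\mu-1\le m-2$ and $\psi^{(m-2)}$ is Lipschitz, so $\Lambda(\psi)$ is well defined.

**Proof of Lemma 1.** Take $m=\beta(N)$, so that $N\mu\le m$. By (1) and (3), it suffices to show $|\Lambda(\psi)|\le Cw$. We may assume that $\mu\ge1$ and that some knot is retained.

Let $Q$ be the Hermite interpolant of $\psi$ at the retained knots, each with multiplicity $\mu$. Then $\deg Q<N\mu\le m$ and $\Lambda(\psi)=\Lambda(Q)$. The coefficients in Newton's form of $Q$ are divided differences of $\psi$ of order at most $m-1$. The derivatives of $\psi$ up to that order are essentially bounded by one on $[-1,1]$, so these divided differences are bounded by one, wherever the knots lie. (Apply the mean value theorem for divided differences to a mollification of $\psi$ and pass to the limit.) Thus $\|Q\|\le C$, and (2) completes the proof. ■

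**Proof of Lemma 2.** (i) Take $m=k+1$. Then $\pi_+(u)-\pi_-(u)=-ah^ku^k/k!$, so $|a|h^k\le C(\|D\|_{t,h}+h^{k+1})$. The last term can be absorbed when $h$ is small.

(ii) Take $m=\gamma(q)$ and $p=q+1$, so that $p\mu\le m-1$. If $\mu=0$, or if at most $p$ knots are retained, the proof of Lemma 1 applies. Otherwise, the retained knots are the image $\tau_0$ of $t$ and the images $\tau_1,\dots,\tau_p$ of $p$ kinks of $g$ distinct from $t$. Then $|c_{\tau_0k}|=|a|h^k$. Order the knots so that the distances $d_i=|\tau_i-\tau_0|\in(0,2]$ are nondecreasing, and put
$$\Pi=d_1d_2^{\mu}\cdots d_p^{\mu}.$$
We show that $|\Lambda(\psi)|\le C(w+h^k\Pi)$ and that $h^k\Pi\le C_aw$. Together with (1) and (3), these bounds prove the claim.

*First bound.* Let $Q$ interpolate $\psi$ at $\tau_1,\dots,\tau_p$, each with multiplicity $\mu$. As before, $|\Lambda(Q)|\le Cw$. The remainder $\Delta=\psi-Q$ has $p\mu$ prescribed zeros, counted with multiplicity. Let $e_1\le\dots\le e_{p\mu}$ be their distances from $\tau_0$, and set
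$$\sigma_l=\sup_{|y-\tau_0|\le e_{l+1}}|\Delta^{(l)}(y)|,\qquad 0\le l<p\mu .$$
Let $\sigma_{p\mu}$ be the Lipschitz constant of $\Delta^{(p\mu-1)}$ on $[-3,3]$. Since $\deg Q<p\mu\le m-1$, we have $\sigma_{p\mu}\le C$.

By Rolle's theorem, $\Delta^{(l)}$ vanishes within distance $e_{l+1}$ of $\tau_0$. Therefore $\sigma_l\le2e_{l+1}\sigma_{l+1}$. For $l\le\mu-1$, this gives
$$|\Delta^{(l)}(\tau_0)|\le Ce_{l+1}\cdots e_{p\mu}\le Ce_\mu\cdots e_{p\mu}=C\Pi .$$
Only $\tau_0$ contributes to $\Lambda(\Delta)$, so $|\Lambda(\Delta)|\le Ch^k\Pi$.

*Second bound.* We separate the knots near $\tau_0$ from the others. For $\varepsilon\in(0,1)$ to be chosen, let $M_1=1$ and $M_{i+1}=2M_i^{i+1}/\varepsilon$, and set $d_{p+1}=\infty$. Let $b\ge1$ be the smallest index with $d_{b+1}>M_{b+1}d_1$. Then $d_b\le M_bd_1$. If $h\le\varepsilon/(2M_p^p)$, it follows that
$$d_b^{\,b}\left(\frac{d_b}{d_{b+1}}+h\right)\le\varepsilon d_1^{\,b}\le\varepsilon\,d_1\cdots d_b . \tag{4}$$

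Let $V(y)=\prod_{i>b}(y-\tau_i)^\mu$, let $U$ be the $(\mu-1)$-fold integral from $\tau_0$ of $\prod_{i=1}^b(y-\tau_i)$, and let $Z=UV$. Then $\|Z\|\le C$ and
$$\deg Z=b+\mu-1+(p-b)\mu\le p\mu<m .$$
Hence $|\Lambda(Z)|\le Cw$ by (2).

The knots $\tau_i$ with $i>b$ do not contribute to $\Lambda(Z)$. For $|y-\tau_0|\le d_b$ and $l\le\mu-1$,
$$|U^{(l)}(y)|\le Cd_b^{\,b+\mu-1-l},\qquad|V^{(l)}(y)|\le C|V(\tau_0)|\,d_{b+1}^{-l}.$$
By Leibniz's rule, $|Z^{(l)}(y)|\le C|V(\tau_0)|d_b^{\,b}$ for such $y$ and $l$, and
$$\Big|Z^{(\mu-1)}(y)-V(y)\prod_{i=1}^b(y-\tau_i)\Big|\le C|V(\tau_0)|\,d_b^{\,b}\,\frac{d_b}{d_{b+1}} .$$
The product vanishes at $\tau_1,\dots,\tau_b$. In $\Lambda$, derivatives of order $\mu-1$ have coefficients $O(h^k)$ and lower derivatives have coefficients $O(h^{k+1})$. Consequently,
$$|\Lambda(Z)|\ge h^k|V(\tau_0)|\left(|a|\,d_1\cdots d_b-Cd_b^{\,b}\Big(\frac{d_b}{d_{b+1}}+h\Big)\right),$$
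where $C$ does not depend on $\varepsilon$. Choose $\varepsilon\le|a|/(2C)$. By (4),
$$|\Lambda(Z)|\ge\tfrac12|a|h^k|V(\tau_0)|\,d_1\cdots d_b\ge c|a|h^k\Pi .$$
Thus $h^k\Pi\le C_aw$. ■

**Proof of Lemma 3.** Let $W$ be an interval of probability $p$ containing $N_W$ observations. By Bernstein's inequality, $|N_W-np|\le(2npu)^{1/2}+u$, except with probability $2e^{-u}$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) states that an empirical distribution function based on $N$ observations is uniformly within $(u/(2N))^{1/2}$ of the true one, except with probability $2e^{-u}$. Apply it to the observations in $W$, conditionally on $N_W$. Combining the two bounds gives
$$\sup_{I\subset W}|(P_n-f)(I)|\le3\left(\frac{pu}{n}\right)^{1/2}+\frac{3u}{n}, \tag{5}$$
except with probability $4e^{-u}$.

For $\Phi_y$, apply (5) to $W=[y-h,y+h]$ with $h=2^ih_m$, $i\ge0$, and with $u+i$ in place of $u$. Here $p\le2Lh$ and $(nh)^{-1/2}=2^{-i/2}\rho_m\le1$. Hence $\|P_n-f\|_{y,h}\le C(1+u)\rho_m$. Intermediate values of $h$ cost a factor of two. Summing over $i$, over $m$ and over the at most $J+1$ points $y$ gives a failure probability of at most $Ce^{-u}$.

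For $\Phi^*$, take $h=2^i(\ln n)/n\le2$ and cut the line into consecutive intervals of probability $2Lh$, the last possibly smaller. On the probability scale, every window of radius $h$ lies in a union of at most two adjacent intervals. Over all $i$, there are at most $Cn$ such unions. Applying (5) with $u+\ln n$ in place of $u$ yields $\Phi^*(f)\le C(1+u/\ln n)$, except with probability $Ce^{-u}$. Here $C$ depends only on $L$. This proves the first claim, and $u=\ln n$ gives the second. ■

**Upper bounds in Theorems 1 and 2.** Let $f,g\in\mathcal K_J$ satisfy $\Phi(f),\Phi(g)\le\lambda$, where $\lambda\ge1$, and put $D=g-f$. From $\Phi^*$,
$$\|D\|_{x,h}\le2\lambda\left(\frac{\ln n}{nh}\right)^{1/2}\qquad\text{for }\frac{\ln n}{n}\le h\le1 . \tag{6}$$
Now let $h\ge h_m$, and let $x$ be within $Mh$ of both $T_f\cup\{x_0\}$ and $T_g\cup\{x_0\}$. The window around $x$ is contained in windows of radius $(M+1)h$ centered at a point of each set. Hence
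$$\|D\|_{x,h}\le2(M+1)\lambda\rho_m . \tag{7}$$

*Worst case.* Let $m=\beta(2J)$ and $m'=\beta(J)$. Lemma 1 and (7), with $h=h_m$, give $|D(x_0)|\le C\lambda\rho_m$. For general $x$, let $d$ be the larger of its distances to $T_f$ and to $T_g$, with $d=\infty$ if either set is empty. The interval $(x-d,x+d)$ contains kinks of only one of the two densities.

- If $d\le h_m$, use Lemma 1 with $N=2J$ and $h=h_m$, together with (7).
- If $h_m<d<\bar h_{m'}$, use $N=J$ and $h=d$, together with (7).
- If $d\ge\bar h_{m'}$, use $N=J$ and $h=\bar h_{m'}$, together with (6).

In each case, $|D(x)|\le C\lambda(\rho_m+\bar\rho_{m'})$.

Taking $g=\tilde f$ and $\lambda=\Phi(f)+1$ proves the upper bounds in Theorem 1, because $E\Phi(f)\le C$ by Lemma 3. Applying the same bounds to any two members of $\hat{\mathcal G}$ proves the length bounds in Theorem 2(i). Coverage holds because $P[f\in\hat{\mathcal G}]\ge1-\alpha$, again by Lemma 3.

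*Fixed density.* Let $f$ be as in Theorem 2(ii). Choose $\lambda\ge\lambda_\alpha$ so that $P[\Phi(f)\le\lambda]$ is as close to one as desired, and work on that event. Let $g\in\hat{\mathcal G}$. Constants, and the meaning of "large $n$", may now depend on $f$ and $\lambda$, but not on $g$.

Let $t\in T_f$, and let $d$ be its distance to $T_g$. Fix a radius small enough for Lemma 2 to apply at every kink of $f$. By Lemma 2(i) and (6), $d$ is below this radius for large $n$. If $d\ge h_k$, then Lemma 2(i) with $h=d$ and (7) with $m=k$ give $d^k\le C\rho_k$. Thus each $t\in T_f$ has a *partner* in $T_g$ within $Mh_k$, for a constant $M\ge1$. For large $n$ the partners are distinct, so $g$ has at most $q$ other kinks.

If $x_0\notin T_f$, the window of radius $h_{\beta(q)}$ around $x_0$ eventually contains no kink of $f$ and no partner. Lemma 1 with $N=q$ and (7) give $|D(x_0)|\le C\rho_{\beta(q)}$.

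For general $x$, put $m=\gamma(q)$ and $m'=\beta(q)$, and let $d$ now be the distance from $x$ to $T_f$. Note that $h_k\le h_m$.

- If $d\le2Mh_m$, take $h=3Mh_m$. The window contains one kink of $f$ and at most $q+1$ kinks of $g$. Lemma 2(ii) and (7) give $|D(x)|\le C\rho_m$.
- If $d>2Mh_m$, take $h=\min\{d/2,\bar h_{m'}\}$. The window contains no kink of $f$ and no partner, so Lemma 1 applies with $N=q$. If $h=d/2$, then $h\ge h_m$ and $x$ is within $3h$ of both $T_f$ and $T_g$, so we use (7). Otherwise we use (6). Either way, $|D(x)|\le C(\rho_m+\bar\rho_{m'})$.

This proves Theorem 2(ii). ■

**Lower bounds in Theorems 1 and 2.** We first reduce the problem to constructing perturbations.

*Reduction to testing.* Suppose $f$ is bounded away from zero on a fixed interval $W$, and let $\chi$ be a smooth density supported in $W$. For $D$ supported in $W$, put
$$f[D]=f+D-\Big(\int D\Big)\chi .$$
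Suppose that $|D|\le C\epsilon\delta^m$ and that the support of $D$ has length $O(\delta)$. The correction involving $\chi$ is then $O(\delta^{m+1})$, as are its derivatives, and
$$\int\frac{(f[D]-f)^2}{f}\le C\epsilon^2\delta^{2m+1}.$$
For $\delta\le h_m$, the chi-square divergence between the two sample distributions is at most $e^{C\epsilon^2}-1$. Their total variation distance can therefore be made as small as desired by fixing a small $\epsilon$.

Next let $\delta=\bar h_m$, and let $D_1,\dots,D_H$ be such perturbations with disjoint supports, where $H\asymp1/\delta$. For $i\ne i'$,
$$\int\frac{(f[D_i]-f)(f[D_{i'}]-f)}{f}=O(\delta^{2m+2})=o(1/n).$$
The likelihood ratio of the uniform mixture of the $H$ sample distributions thus has second moment under $f$ at most $1+o(1)+H^{-1}n^{C\epsilon^2}$. For small $\epsilon$, the mixture approaches the sample distribution under $f$ in total variation.

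In either case, suppose that each alternative is in $\mathcal K_J$ and at distance at least $\omega$ from $f$, in the relevant loss. Let $v$ be the total variation distance. Any estimator then errs by at least $\omega/2$, with probability at least $(1-v)/2$, under $f$ or under some alternative. Any honest confidence set contains both $f$ and an alternative with probability at least $1-2\alpha-v$ under $f$. We take $v\le1/2-\alpha$.

*A bump with $N$ kinks.* Let $m=\beta(N)$. If $m=s$, let $B$ be a nonzero smooth function with compact support. If $m<s$, the maximality of $m$ gives $N(m-k+1)>m+1$. Consider
$$B(u)=\sum_{i=1}^N\sum_{l=k}^m b_{il}(u-i)_+^l .$$
Requiring $B=0$ on $[N,\infty)$ imposes $m+1$ homogeneous linear equations, so there is a nonzero solution. The resulting function is nonzero, because truncated powers are linearly independent.

Choose $u_0$ with $B(u_0)\ne0$, and set
$$D_z(x)=\epsilon\delta^mB\big(u_0+(x-z)/\delta\big).$$
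This function is $C^{k-1}$, has at most $N$ kinks, and satisfies $|D_z(z)|\asymp\epsilon\delta^m$. Between kinks, its derivatives up to order $s$ are $O(\epsilon)$.

For $f$ as in Theorem 2(iii), take $N=q$. Since $L'<L$, we have $f[D_z]\in\mathcal K_J$ for small $\epsilon$ and large $n$. The choice $z=x_0$, $\delta=h_m$ gives the lower bound $c\rho_{\beta(q)}$ for intervals. Disjoint translates with $\delta=\bar h_m$ give $c\bar\rho_{\beta(q)}$ for bands.

For Theorem 1, let $f_0$ be a smooth compactly supported density with $f_0(x_0)>0$, dilated so that its derivatives of orders $0,\dots,s$ are bounded by $L/2$. Disjoint translates with $N=J$ give the lower bound $c\bar\rho_{\beta(J)}$ in sup-norm.

Now take $N=2J$, $z=x_0$ and $\delta=h_m$. If $m=s$, compare $f_0$ with $f_0[D_{x_0}]$. Otherwise write $D_{x_0}=D_1-D_2$, where $D_1$ collects the terms with $i\le J$. Each of $D_1,D_2$ has at most $J$ kinks, and its truncated powers have coefficients $O(\epsilon\delta^{m-l})=O(\epsilon)$. Let $W$ be a neighborhood of $x_0$, and let $\zeta$ be a fixed smooth cutoff, supported in $W$ and equal to one near $x_0$. For small $\epsilon$, the functions
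$$f_1=f_0[\zeta D_1],\qquad f_2=f_0[\zeta D_2] \tag{8}$$
belong to $\mathcal K_J$ and are uniformly bounded away from zero on $W$. For large $n$, $f_1=f_2[D_{x_0}]$. This gives the lower bound $c\rho_{\beta(2J)}$ in both losses and completes the proof of Theorem 1.

*Displacing a sharp kink.* It remains to obtain the term $\rho_{\gamma(q)}$ in Theorem 2(iii). If $\gamma(q)=s$, this term is dominated by $\bar\rho_{\beta(q)}$. So let $m=\gamma(q)<s$. By maximality,
$$(q+1)(m-k+1)\ge m+1 .$$
It follows that the polynomials $(y-i)^l$, for $0\le i\le q$ and $k\le l\le m$, span all polynomials of degree at most $m$. Indeed, suppose a linear functional $\ell$ annihilates them. The polynomial $z\mapsto\ell((\cdot-z)^m)$ then has zeros of multiplicity $m-k+1$ at $0,\dots,q$. It must vanish identically, and so $\ell=0$.

Translate so that $f$ has a sharp kink at $0$ with $f(0)>0$. Let $a_l$ be the jump of $f^{(l)}$ there, and put
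$$F(x)=\sum_{l=k}^{s-1}\frac{a_lx^l}{l!},\qquad\delta=h_m,\qquad\eta=\epsilon\delta^{m-k+1}\le\delta,\qquad \pi(y)=-\sum_{l=0}^{k-1}\frac{F^{(l)}(\eta)}{l!}y^l .$$
Since $F^{(l)}(\eta)=O(\eta^{k-l})$ for $l<k$, the polynomial $\pi(\delta\,\cdot)$ has coefficients $O(\eta\delta^{k-1})=O(\epsilon\delta^m)$. By the spanning property and scaling, there are $b_{il}=O(\epsilon\delta^{m-l})$ such that
$$G(y)=\pi(y)+\sum_{i=0}^q\sum_{l=k}^mb_{il}(y-i\delta)_+^l$$
vanishes for $y\ge q\delta$. Define
$$D(x)=\begin{cases}0,&x<0,\\ -F(x),&0\le x\le\eta,\\ G(x-\eta),&x>\eta.\end{cases}$$
Then $D\in C^{k-1}$, its support has length $O(\delta)$, and $|D|\le C\epsilon\delta^m$.

Adding $D$ to $f$ removes the kink at $0$ and creates at most $q+1$ kinks, at the points $\eta+i\delta$. The total is at most $J$. On $(0,\eta)$, the derivatives of $f+D$ of order below $s$ are within $O(\eta)$ of the left limits of those of $f$ at $0$, and the $s$-th derivative is unchanged. Beyond $\eta$, the derivatives of $D$ between kinks are $O(\epsilon)$. Hence $f[D]\in\mathcal K_J$ for small $\epsilon$ and large $n$.

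Finally, on $(0,\delta)$ the function $G$ is a polynomial of degree at most $m$ whose coefficient of $y^{k-1}$ is $-a_k\eta(1+o(1))/(k-1)!$. By equivalence of norms,
$$\|D\|_\infty\ge c|a_k|\,\eta\,\delta^{k-1}=c|a_k|\,\epsilon\rho_m .$$
The reduction to testing now gives the lower bound $c\rho_{\gamma(q)}$. For each $n$ we use the larger of the two lower bounds for bands, which proves Theorem 2(iii). ■

**Proof of Corollary 1.** For any bounded $f$ and $g$,
$$\|b_g-b_f\|_\infty\le(1+\|K\|_1)\|g-f\|_\infty . \tag{9}$$
If $2J\le k+1$, then $\beta(J)\ge\beta(2J)\ge k+1$. By Theorem 1 and (9), $\hat b=b_{\tilde f}(x_0)$ has the required accuracy.

If $2J>k+1$, then $\beta(2J)=k$. Use the pair (8) with $\delta=\theta h_k$ for a fixed $\theta\in(0,1)$. We have $|f_1(x_0)-f_2(x_0)|\ge c\epsilon\delta^k$, while
$$|K_{h_k}*(f_1-f_2)|\le\|K\|_\infty\|f_1-f_2\|_1/h_k\le C\|K\|_\infty\theta\epsilon\delta^k .$$
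For small $\theta$, the two biases at $x_0$ therefore differ by at least a constant multiple of $\rho_k$. The reduction to testing rules out an error of $o(\rho_k)$. ■

**Proof of Corollary 2.** With probability approaching one, $\Phi^*(f)\le C_1$. On this event, $\check f$ has no more kinks than $f$, and (6) holds for $D=\check f-f$ with $\lambda=C_1$.

Apply Lemma 2(i) with a small fixed radius, less than a quarter of the smallest gap between kinks of $f$. For large $n$, each kink of $f$ has a kink of $\check f$ within this radius, and these exhaust the kinks of $\check f$. A window of radius $\bar h_s$ thus contains at most one kink of each density. Lemma 1 with $N=1$, or Lemma 2(ii) with $q=0$, combined with (6), gives $\|\check f-f\|_\infty=O_p(\bar\rho_s)$. The claim about the bias follows from (9). ■
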